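# Approximate LDA topic reconstruction from documents of logarithmic length

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the worst case, the $K$ topics of a Latent Dirichlet Allocation (LDA) model cannot be identified exactly from documents with fewer than $K$ words. In this paper we determine how well they can be approximated from shorter documents. We show that $\Theta(\varepsilon^{-1}\log K)$ words per document are necessary and sufficient to recover every topic to within $\ell_1$-distance $\varepsilon$, for $K^{-0.99}\le\varepsilon\le 1/12$. The topics are arbitrary, and the bound does not depend on the size of the vocabulary.

We then determine the size of the corpus. For a constant Dirichlet parameter and a vocabulary of polynomial size, the task takes $K^{\Theta(\varepsilon^{-1}\log K)}$ documents, and the lower bound holds however long the documents are. Under the Single Topic model a corpus of polynomial size is enough. Thus the two models, which are equivalent when document distributions are known exactly, are superpolynomially far apart when one has to learn from samples.

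## 1 Introduction

This paper is concerned with what short documents reveal about the topics that generated them. Chierichetti, Panconesi and Vattani [7] proved that topic identifiability is the same problem under Latent Dirichlet Allocation (LDA) [5] and under Uniform Single Topic Allocation (USTA). They deduced that $K$ arbitrary topics cannot be identified from documents of fewer than $K$ words, and proposed this as an explanation for the difficulty of modeling short texts.

Their lower bound concerns exact reconstruction, which no finite corpus allows anyway. It leaves open whether two sets of topics that are indistinguishable on short documents can be appreciably different. We answer this question up to constant factors.

Let us recall the two models. There is a hidden collection $\mathcal T=\{p_1,\dots,p_K\}$ of probability distributions over a vocabulary of $m$ words. An LDA document draws weights $\theta$ from the symmetric Dirichlet distribution with parameter $\alpha$, and then draws $\ell$ independent words from $\sum_k\theta_kp_k$. A USTA document draws all its words from one uniformly random topic. We say that an estimate *$\varepsilon$-reconstructs* $\mathcal T$ if every hidden topic is within $\ell_1$-distance $\varepsilon$ of an estimated one, and conversely.

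Our main result is that the least document length at which $\varepsilon$-reconstruction is always possible is, in both models,
$$\ell=\Theta\!\left(\frac{\log K}{\varepsilon}\right).$$
This holds for every $m\ge2$ and every known $\alpha$, with no assumption of rank, separation or anchor words. The upper bound holds for all $\varepsilon\le1$, and it is tight for $K^{-0.99}\le\varepsilon\le1/12$. At any fixed accuracy, then, documents can be exponentially shorter than exact identifiability requires.

The difficulty is to obtain the rate $1/\varepsilon$ independently of the vocabulary. Testing which topic produced a document takes order $\varepsilon^{-2}\log K$ words. Chebyshev polynomials give the rate $1/\varepsilon$ in Euclidean distance, but converting to $\ell_1$ costs a factor $\sqrt m$. We construct instead a random affine function that equals $1$ at a given topic and contracts, in a fractional moment, by $1-\Omega(\varepsilon)$ at every topic at distance at least $\varepsilon$. A product of $O(\varepsilon^{-1}\log K)$ independent copies then singles out the given topic from any $K$ distant ones.

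The optimal length turns out to be the exponent of the sample complexity. For constant $\alpha$, we show that $m\cdot K^{O(\varepsilon^{-1}\log K)}$ short LDA documents suffice, and that $K^{\Omega(\varepsilon^{-1}\log K)}$ documents are needed whatever their length. Under USTA, $O(K\log K)$ documents of polynomial length suffice. Hence the reduction of [7] cannot be made sample-efficient for all lengths.

Finally, one may ask for a bijection between hidden and estimated topics. This is automatic if the hidden topics are more than $2\varepsilon$ apart. For arbitrary topics we obtain a bijection from $\varepsilon^{-1}\operatorname{polylog}K$ words, but we do not determine the right power of the logarithm. All our bounds are information-theoretic, and we make no claim about running time.

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 contains the main construction. Sections 5 and 6 give the lower and upper bounds on document length. Section 7 deals with the number of documents, and Section 8 with bijections.

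## 2 Related Work

The classical provable algorithms for LDA assume anchor words [3] or linearly independent topics [1]. Without such assumptions, the thresholds for exact identifiability are linear in $K$. Besides the threshold $K$ of [7], single-topic models with unknown weights require $2K-1$ words [18, 21]. Do et al. [10] extend the correspondence between the two models to asymmetric Dirichlet distributions. Nguyen and Ho [16] show that the threshold is $2K$ when the whole Dirichlet parameter is unknown.

Convergence rates for LDA topics are given in [10, 16, 17, 22], with $K$ treated as a constant. For arbitrary single-topic mixtures, Fan and Li [11] use documents of length $2K-1$, and their sample size is exponential in $K$. Li et al. [14] learn the distribution of the document-level word vector in general admixtures. By Section 7, approximating that distribution is far from enough to locate the LDA topics.

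On an interval, $\ell$ moments determine a measure to within Wasserstein distance $O(1/\ell)$ [12]. Multivariate versions of this bound deteriorate with the dimension [15]. The work closest to ours is that of Anari, Oveis Gharan, Saberi and Srivastava [2], who determine how well the first power sums of a list of real numbers approximate its maximum. Our construction in Section 5 adapts their lower bound, and the composition with Chebyshev polynomials used there is their idea. What is new here is the matching upper bound for all vocabularies, together with the results of Sections 7 and 8.

Several of our tools have well-known precedents. Building a polynomial by discretizing a logarithmic potential is classical [19]. Locating a support with the Christoffel function is studied in [13]. Section 8 builds on isolation [20], on probabilistic polynomials for OR [4], and on Braverman's idea of multiplying such a polynomial by another one that suppresses its large values [6].

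## 3 Preliminaries

### 3.1 Notation

A topic is a probability vector on $\mathcal V=[m]$. We write $\mathcal T=\{p_1,\dots,p_K\}$ and $\mathcal T'=\{p_1',\dots,p'_K\}$ for multisets of $K\ge2$ topics, and $d_H(\mathcal T,\mathcal T')$ for their Hausdorff distance in the $\ell_1$ norm. So $\mathcal T'$ $\varepsilon$-reconstructs $\mathcal T$ when $d_H(\mathcal T,\mathcal T')\le\varepsilon$.

As in [7], $\mathcal S^{\mathcal T}_\ell$ and $\mathcal D^{\mathcal T,\alpha}_\ell$ are the distributions on $\mathcal V^\ell$ of a USTA and of an LDA document. The parameters $K$ and $\alpha$ are known, and $a:=K\alpha$. For a function $f$ we let $E_{\mathcal T}f:=\frac1K\sum_kf(p_k)$. Since
$$\mathcal S_\ell^{\mathcal T}(d)=\frac1K\sum_k\prod_{j=1}^{\ell}p_k(d(j)),$$
and shorter documents are marginals of longer ones, knowing $\mathcal S^{\mathcal T}_\ell$ is the same as knowing $E_{\mathcal T}f$ for all polynomials $f$ of degree at most $\ell$.

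The letters $c,C$ denote positive absolute constants, which may change from line to line unless they are numbered. We write $[B]$ for the indicator of a predicate $B$, and $x_+=\max(x,0)$.

### 3.2 Two useful facts

Let $a^{\overline j}=a(a+1)\cdots(a+j-1)$, and let $d_{|B}$ be the restriction of the document $d$ to the positions in $B$.

**Theorem 1** ([7, Corollary 6] and [10, Theorem 1]). *Given $a$, each of $\mathcal S_\ell^{\mathcal T}$ and $\mathcal D_\ell^{\mathcal T,\alpha}$ determines the other. Moreover, with $P$ ranging over the set partitions of $[\ell]$,*
$$\mathcal S_\ell^{\mathcal T}(d)=\frac1{a\,(\ell-1)!}\sum_P(-1)^{|P|-1}(|P|-1)!\prod_{B\in P}a^{\overline{|B|}}\,\mathcal D^{\mathcal T,\alpha}_{|B|}(d_{|B}).$$

**Observation 2.** $\ \|\mathcal S_\ell^{\mathcal T}-\mathcal S_\ell^{\mathcal T'}\|_1\le(a+\ell)^{2\ell}\,\|\mathcal D_\ell^{\mathcal T,\alpha}-\mathcal D_\ell^{\mathcal T',\alpha}\|_1$.

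*Proof.* There are at most $\ell^{\ell-1}$ partitions. Each contributes a product of at most $\ell$ marginals of $\mathcal D_\ell$, with a coefficient of modulus at most $(a+\ell)^{\ell-1}$. The $\ell_1$-distance between two product distributions is at most the sum of the distances between their factors. □

## 4 Peak Polynomials on the Simplex

In this section we prove our main technical result: a polynomial of degree $O(\varepsilon^{-1}\log K)$ can equal $1$ at one topic and be tiny at $K$ others that are $\varepsilon$-far from it.

We first work with real random variables. Fix $\delta\in(0,1)$. Let $h,h_1,h_2,\dots$ be i.i.d. and finitely valued, with
$$h\ge-1,\qquad Eh=0,\qquad E|h|\ge2\delta. \tag{1}$$
In the application, $h$ will be the relative difference between two topics at a random word. We look for a random pair $(L,Y)$, *whose law does not depend on that of $h$*, such that $1+Y(h_1+\dots+h_L)$ tends to have modulus less than $1$. We use the functions
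$$\psi(x)=\min(x^2,|x|),\quad b(x)=\min(x^2,|x|^{3/4}),\quad g(x)=\min(x^2,|x|^{1/2}),\quad \bar x=\min(|x|,1),$$
and we set
$$t=E\psi(h)>0,\qquad t_k=2^kt,\qquad Z_k=h_1+\dots+h_{2^k}.$$

### 4.1 Two kinds of factors

The first kind of factor has the fixed multiplier $Y=1/2$. It exploits the one-sided bound $h\ge-1$, and it will pay for the large values of $h$.

**Lemma 3.** *There are absolute constants $c_0,c_1,C_1>0$ such that, for all $k\ge0$,*

*(i) $E\,b(Z_k)\le5\min(t_k,t_k^{3/4})$;*

*(ii) $E|1+Z_k/2|^{1/2}\le1-c_1t_k$ if $t_k\le c_0$ or $k=0$;*

*(iii) $E|1+Z_k/2|^{1/2}\le1+C_1t_k^{3/4}$ if $t_k>c_0$.*

*Proof.* The function $\Phi(x)=\sqrt{1+x^2}-1$ has $|\Phi'|\le1$ and $0\le\Phi''\le1$. Hence $\Phi(x+y)\le\Phi(x)+\Phi'(x)y+2\psi(y)$. Adding the $h_i$ one at a time gives $E\Phi(Z_k)\le2t_k$. Since $\Phi\ge\frac25\psi$, we get $E\psi(Z_k)\le5t_k$. Now (i) follows from $b\le\min(\psi,\psi^{3/4})$ and Jensen's inequality.

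For (ii) we use the inequality
$$|1+x/2|^{1/2}\le1+\frac x4-c\,(e^{-x}-1+x)+Ce^{-x}[x<-2]. \tag{2}$$
To check it on $[-2,\infty)$, note that $1+x/4-\sqrt{1+x/2}=\frac12(\sqrt{1+x/2}-1)^2$. This function and $e^{-x}-1+x$ are both positive away from $0$, quadratic at $0$, and linear at $+\infty$. So their ratio is bounded below. For $x<-2$, the last term of (2) dominates the others when $C$ is large.

For $x\ge-1$ we have $e^{-x}-1+x\ge\psi(x)/e$. Therefore
$$E(e^{-Z_k}-1+Z_k)=(Ee^{-h})^{2^k}-1\ge t_k/e .$$
If $k=0$, the event $Z_k<-2$ is empty and (ii) follows from (2). Suppose now that $t_k\le1/e$, and put $u=\log(1/t_k)\ge1$. For $x\ge-1$ we have $e^{-ux}-1+ux\le e^u\psi(x)$, so $Ee^{-uZ_k}\le\exp(e^ut_k)=e$. Thus
$$E\big(e^{-Z_k}[Z_k<-2]\big)\le e^{-2(u-1)}Ee^{-uZ_k}\le e^3t_k^2 .$$
Taking expectations in (2) proves (ii) for a small enough $c_0$.

Finally, (iii) follows from (i) and $|1+x/2|^{1/2}\le2+b(x)$. □

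The second kind of factor has a multiplier drawn from a thinned Cauchy distribution. It detects values of $Z_k$ as small as a prescribed resolution $\rho$.

**Lemma 4.** *For each $\rho\in(0,1)$ there is a random variable $Y_\rho$, with $E|Y_\rho|^{1/2}\le\sqrt2$, such that for all $x\in\mathbf R$ and $s\in(0,1/2]$,*
$$E|1+Y_\rho x|^s-1\le-\frac s{12}\,\rho\,g(\bar x/\rho)+C_2\,s\,b(x)+C_2\,s^2\big(\rho\,g(\bar x/\rho)+(\bar x-\rho)_+\big).$$
*Here $C_2$ is an absolute constant.*

*Proof.* For $r\in(0,1]$ let
$$\nu_r(y)=\frac1\pi\left(\frac1{1+y^2}-\frac{r^2}{1+r^2y^2}\right)=\frac{1-r^2}{\pi(1+y^2)(1+r^2y^2)}\ \ge0 .$$
Put $r_j=\min(4^j\rho,1)$ and $\nu=\sum_{j\ge0}2^{-j-1}\nu_{r_j}$. Then $\nu$ is at most the standard Cauchy density. Let $Y_\rho$ have density $\nu$, with the remaining mass placed at $0$. The moment bound is inherited from the Cauchy distribution.

The Poisson integral formula gives $\frac1\pi\int\frac{\log|1+xy|}{1+y^2}\,dy=\frac12\log(1+x^2)$. By rescaling,
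$$E\log|1+Y_\rho x|=\frac12\log(1+x^2)-\sum_{j\ge0}2^{-j-2}\,r_j\log(1+x^2/r_j^2).$$
If $|x|\le\rho$, the term $j=0$ of the sum is at least $\frac{\log2}4\,x^2/\rho$. Otherwise, choose $j$ with $4^j\rho\le\bar x<4^{j+1}\rho$. That term is at least $2^{j-2}\rho\log2\ge\frac{\log2}8\,\rho\sqrt{\bar x/\rho}$. In both cases,
$$E\log|1+Y_\rho x|\le Cb(x)-\tfrac1{12}\,\rho\,g(\bar x/\rho). \tag{3}$$

By Taylor's theorem, $|z|^s\le1+s\log|z|+s^2R(z)$ for $z\neq0$, where $R(z)=\log^2|z|\cdot\max(1,|z|^{1/2})$. To bound the last term, note that
$$\nu(y)\le \omega(y):=\frac1{(1+y^2)(1+\rho^2y^2)} .$$
Outside the interval $I=[-3/2,-1/2]$ we have $R(1+v)\le Cb(v)$. On $I$, the function $R(1+v)$ is integrable and $b$ is bounded below. Moreover, $\omega(y)$ varies by a factor of at most $81$ as $xy$ ranges over $I$. Hence
$$E\,R(1+Y_\rho x)\le C\int b(xy)\,\omega(y)\,dy .$$
We bound this integral in three cases.

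- If $|x|\le\rho$, it is at most $x^2\int y^2\omega(y)\,dy\le\pi x^2/\rho=\pi\rho\,g(\bar x/\rho)$.
- If $\rho<|x|\le1$, it is at most $\int b(xy)y^{-2}dy=C|x|\le C\big(\rho\,g(\bar x/\rho)+\bar x-\rho\big)$.
- If $|x|>1$, it is at most $|x|^{3/4}\int|y|^{3/4}(1+y^2)^{-1}dy=Cb(x)$.

Together with (3) and $s^2\le s$, these bounds prove the lemma. □

### 4.2 Combining the scales

The term $(\bar x-\rho)_+$ in Lemma 4 can be much larger in expectation than the gain $\rho\,g(\bar x/\rho)$. This happens when $Z_k$ is only rarely large. The next lemma shows that the imbalance cannot persist over all scales $k$.

Let $\lambda\in(1/2,\,0.55]$ be a constant to be chosen below. Put $\rho_k=\delta\lambda^{-k}$, and let $J\ge1$ be the least integer with $\rho_J\ge1$. Define
$$\gamma_k=E\,g(\bar Z_k/\rho_k),\qquad G=\sum_{k<J}\gamma_k,\qquad v_k=\lambda^k\,E(\bar Z_k-\rho_k)_+ .$$

**Lemma 5.** $\ v_0+(2\lambda-1)\sum_{k<J}v_k\le\delta\,(6G+2G^2)$.

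*Proof.* Fix $k<J$ and write $\rho=\rho_k$. Let $x,y$ be reals with $\bar x\ge\bar y$. Since $\overline{x+y}\ge\bar x-\bar y$,
$$\begin{aligned}(\bar x-\rho)_++(\bar y-\rho)_+-(\overline{x+y}-2\rho)_+&\le(\rho+2\bar y)\,[\bar x>\rho]\\&\le3\rho\,[\bar x>\rho]+2\sqrt{\bar x\bar y}\,[\bar y>\rho]\\&\le3\rho\big(g(\bar x/\rho)+g(\bar y/\rho)\big)+2\rho\,g(\bar x/\rho)\,g(\bar y/\rho).\end{aligned}$$
The first and last expressions are symmetric in $x$ and $y$, so the inequality between them holds for all reals.

Apply it to two independent copies of $Z_k$, whose sum is distributed as $Z_{k+1}$. Using $\rho_{k+1}\le2\rho_k$ and multiplying by $\lambda^{k+1}$, we obtain
$$2\lambda v_k-v_{k+1}\le\delta\,(6\gamma_k+2\gamma_k^2).$$
Sum over $k<J$ and use $v_J=0$. □

**Theorem 6.** *For every $\delta\in(0,1)$ there is a random pair $(L,Y)$, with $L\le\delta^{-2}$ a positive integer and $E|Y|^{1/2}\le\sqrt2$, that has the following property. For every i.i.d. sequence satisfying (1) and independent of $(L,Y)$, there is $s\in(0,1/2]$ such that*
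$$E\,\big|1+Y(h_1+\dots+h_L)\big|^s\le1-c\,\delta .$$

*Proof.* Let $A$ and $B$ be absolute constants, chosen below. We draw $(L,Y)$ from the following options, with probability proportional to the weights:

- $(2^k,Y_{\rho_k})$ with weight $\lambda^k$, for $0\le k<J$;
- $(2^k,1/2)$ with weight $A\lambda^k$, for $0\le k<J$;
- $(1,1/2)$ with weight $B$.

The total weight $W$ is at most $3(1+A)+B$. For $k<J$ we have $2^k\le\lambda^{-2k}<\delta^{-2}$, as required.

Write $\xi=1+Y(h_1+\dots+h_L)$. By concavity, $|z|^s-1\le2s(|z|^{1/2}-1)$ for $0<s\le1/2$. Lemma 4, Lemma 3(ii) for $k=0$, and the identity $\lambda^k\rho_k=\delta$ give
$$W\,(E|\xi|^s-1)\le-\frac{s\,\delta G}{12}+s\Big(\sum_{k<J}\lambda^kH_k-2Bc_1t\Big)+C_2s^2\Big(\delta G+\sum_{k<J}v_k\Big), \tag{4}$$
where
$$H_k=C_2\,E\,b(Z_k)+2A\big(E|1+Z_k/2|^{1/2}-1\big).$$

We now choose the constants, in the order $A,\lambda,B$. Take $A=(5C_2+1)/(2c_1)$. By Lemma 3, $H_k\le-t_k$ if $t_k\le c_0$, and $H_k\le Ct_k^{3/4}$ otherwise. Let $k_0$ be the least $k\ge0$ with $t_k>c_0$. Since $0.55\cdot2^{3/4}<1$, there is an absolute constant $C_3\ge10$, independent of $\lambda$, such that
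$$\sum_{k\ge k_0}\lambda^k\,Ct_k^{3/4}\le C_3\lambda^{k_0}t_{k_0}=C_3(2\lambda)^{k_0}t .$$
Define $\lambda$ by $2\lambda=1+1/C_3$. Then
$$\sum_{k<k_0}\lambda^kt_k=C_3\big((2\lambda)^{k_0}-1\big)t .$$
So $\sum_{k<J}\lambda^kH_k\le C_3t$ when $k_0<J$. The same bound holds when $k_0\ge J$, because all the terms are then negative. With $B=(C_3+1)/(2c_1)$, the middle term of (4) is at most $-st$.

Put $M=G+t/\delta$. By (4) and Lemma 5, for an absolute constant $C_4\ge1$,
$$W\,(E|\xi|^s-1)\le-\frac{s\,\delta M}{12}+C_4\,s^2\delta\,(M+M^2).$$
It remains to bound $M$ from below. Since $|h|\le\bar h+\psi(h)$, condition (1) gives $v_0\ge E\bar h-\delta\ge\delta-t$. Lemma 5 then yields $1\le6M+2M^2$. Hence $M\ge1/7$ and $M+M^2\le8M^2$.

Choose $s=1/(192\,C_4M)$, which is less than $1/2$. Then
$$W\,(E|\xi|^s-1)\le-\frac{s\,\delta M}{24}=-\frac{\delta}{24\cdot192\,C_4}. \qquad □$$

### 4.3 The polynomial

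We now return to topics. The bound on the coefficients in the next statement is needed only for finite samples.

**Theorem 7** (Peak Polynomials). *Let $n\ge2$, $\varepsilon\in(0,1]$ and $\eta\in(0,1/2]$. There is $N=N(n,\varepsilon,\eta)\le C\varepsilon^{-1}\log(n/\eta)$ with the following property. For every vocabulary, every topic $p$ and every set $Q$ of at most $n$ topics with $\|q-p\|_1\ge\varepsilon$ for all $q\in Q$, there is a polynomial*
$$f(x)=\prod_{i=1}^N\langle\phi_i,x\rangle,\qquad\|\phi_i\|_\infty\le(nN/\varepsilon)^C,$$
*such that $f(p)=1$ and $|f(q)|\le\eta$ for all $q\in Q$.*

*Proof.* Let $\delta=\varepsilon/4$, and let $r$ be the average of $p$ and the uniform distribution on $\mathcal V$. Draw $(L,Y)$ as in Theorem 6, and draw independent words $w_1,w_2,\dots$ from $r$. Define the affine function
$$\xi(x)=1+Y\sum_{j=1}^L\frac{x(w_j)-p(w_j)}{2r(w_j)} .$$
Clearly $\xi(p)=1$. For $q\in Q$, the variable $h=(q(w)-p(w))/(2r(w))$, with $w\sim r$, satisfies (1). So there is $s=s(q)\le1/2$ with $E|\xi(q)|^s\le e^{-c\varepsilon}$.

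Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$. By Markov's inequality,
$$\Pr\Big(\prod_i|\xi_i(q)|>\eta\Big)\le\eta^{-s}e^{-c\varepsilon N}\le\eta^{-1}e^{-c\varepsilon N}.$$
For $N=\lceil(c\varepsilon)^{-1}\log(4n/\eta)\rceil$, the product has modulus at most $\eta$ on all of $Q$ with probability at least $3/4$.

We next control the coefficients. The span $F$ of $\{q-p:q\in Q\}$ has an Auerbach basis. This consists of at most $n$ vectors of unit $\ell_1$ norm, whose coordinate functionals also have norm $1$. For each basis vector $v$, Jensen's inequality and $L\le\delta^{-2}$ give
$$E|\xi(p+v)-1|^{1/2}\le\sqrt2\cdot(2\delta^2)^{-1/2}=4/\varepsilon .$$
Let $R=(16nN/\varepsilon)^2$. With probability at least $3/4$, we have $|\xi_i(p+v)-1|\le R$ for all $i$ and all basis vectors $v$.

Fix an outcome in which both events occur. The linear part of $\xi_i$ has norm at most $nR$ on $F$. By the Hahn–Banach theorem it agrees on $F$ with some $\langle\phi_i^0,\cdot\rangle$, where $\|\phi_i^0\|_\infty\le nR$. Set $\phi_i=\phi_i^0+(1-\langle\phi_i^0,p\rangle)\mathbf 1$. Then $\|\phi_i\|_\infty\le3nR$, and $\langle\phi_i,x\rangle=\xi_i(x)$ for all $x\in Q\cup\{p\}$. □

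## 5 Approximate Unidentifiability

In this section we construct two sets of topics that are far apart but agree on short documents. Two words are enough. We start from an example with a constant gap and then, following [2], compose it with a Chebyshev polynomial.

**Lemma 8.** *For every $k\ge1$ there are multisets $U\subset[-1,1]$ and $U'\subset[-1,0]$, of the same size at most $8^k$, such that $1\in U$ and their power sums agree up to order $k$.*

*Proof.* For a polynomial $f$ of degree at most $k$, Newton's forward difference formula reads
$$f(0)=\sum_{j=0}^k\binom{-k}j\Delta^jf(k)=\sum_{i=0}^kz_i\,f(k+i).$$
The $z_i$ are integers that do not depend on $f$. They satisfy $\sum_iz_i=1$ and
$$\sum_i|z_i|\le2^k\sum_{j=0}^k\binom{k+j-1}j=2^k\binom{2k}k\le8^k .$$
Move the terms with $z_i<0$ to the left-hand side, and read each side as a sum over a multiset. Then apply the map $x\mapsto1-x/k$. □

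**Theorem 9** (Approximate Unidentifiability). *Let $m\ge2$ and $8/K\le\varepsilon\le1/12$. There are $\mathcal T,\mathcal T'$ with $d_H(\mathcal T,\mathcal T')\ge3\varepsilon$, and an integer $\ell_0$ with*
$$c\,\varepsilon^{-1}\log(K\varepsilon)\le\ell_0\le\varepsilon^{-1}\log K,$$
*such that $\mathcal S^{\mathcal T}_{\ell_0}=\mathcal S^{\mathcal T'}_{\ell_0}$, and $\mathcal D^{\mathcal T,\alpha}_{\ell_0}=\mathcal D^{\mathcal T',\alpha}_{\ell_0}$ for every $\alpha>0$. All the topics are supported on two words, and both multisets contain at least $K/5$ copies of each of $(1,0)$ and $(0,1)$.*

*Proof.* Let $n=4\lfloor1/(12\varepsilon)\rfloor$, so that $1/(6\varepsilon)\le n\le1/(3\varepsilon)$. Let $k=\lfloor\log_8(K/2n)\rfloor\ge1$ and $\ell_0=nk$.

Take $U,U'$ from Lemma 8. Replace each of their points $y$ by the $n$ solutions of $T_n(x)=y$, counted with multiplicity, where $T_n$ is the Chebyshev polynomial. These solutions lie in $[-1,1]$. We obtain multisets $X,X'$ of equal size at most $K/2$.

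The $j$-th power sum of the solutions of $T_n(x)=y$ is a polynomial in $y$. It is $O(|y|^{j/n})$ as $y\to\infty$, so its degree is at most $j/n$. Hence $X$ and $X'$ have the same power sums up to order $\ell_0$.

Since $4$ divides $n$, we have $T_n(\sin\varphi)=\cos n\varphi$. Thus $T_n(0)=1$, and $T_n(x)>0$ whenever $|x|<\sin(\pi/2n)$. It follows that $0\in X$, while every $x\in X'$ satisfies $|x|\ge\sin(\pi/2n)\ge1/n\ge3\varepsilon$.

Pad both multisets to size $K$ with the same points, split as evenly as possible between $1$ and $-1$. Then send each $x$ to the topic $(\frac{1+x}2,\frac{1-x}2)$. This map is affine and an isometry into $\ell_1$, which proves the claims about $d_H$ and $\mathcal S_{\ell_0}$. The claim about $\mathcal D_{\ell_0}$ follows from Theorem 1. □

## 6 Approximate Identifiability with documents of length $O(\varepsilon^{-1}\log K)$

We now show that no vocabulary allows an essentially better construction.

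**Theorem 10** (Single-Topic Approximate Identifiability). *For all $K\ge2$ and $\varepsilon\in(0,1]$ there is $\ell_1\le C\varepsilon^{-1}\log K$ such that, over every vocabulary,*
$$d_H(\mathcal T,\mathcal T')\ge\varepsilon\quad\Longrightarrow\quad\|\mathcal S^{\mathcal T}_{\ell_1}-\mathcal S^{\mathcal T'}_{\ell_1}\|_1\ge(K/\varepsilon)^{-C\ell_1}.$$

*Proof.* By symmetry, assume that some $p\in\mathcal T$ is at distance at least $\varepsilon$ from all of $\mathcal T'$. Apply Theorem 7 with $Q=\mathcal T'$, $n=K$ and $\eta=1/(2K)$, and put $\ell_1=2N$. Then
$$E_{\mathcal T}f^2-E_{\mathcal T'}f^2\ge\frac1K-\frac1{4K^2}\ge\frac1{2K}.$$
On the other hand, $E_{\mathcal T}f^2$ is the expectation, for $d\sim\mathcal S^{\mathcal T}_{2N}$, of the statistic
$$\prod_{i=1}^N\phi_i(d(i))\,\phi_i(d(N+i)),$$
and likewise for $\mathcal T'$. This statistic is bounded in modulus by $(K/\varepsilon)^{CN}$. □

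**Corollary 11** (Optimal Document Length for LDA). *For all $m$, $\alpha>0$ and $\varepsilon\in(0,1]$, any $K$ topics can be $\varepsilon$-reconstructed from $\mathcal D_\ell^{\mathcal T,\alpha}$ once $\ell\ge C\varepsilon^{-1}\log K$. If $m\ge2$, $K$ is large and $K^{-0.99}\le\varepsilon\le1/12$, this is impossible in general for $\ell\le c\,\varepsilon^{-1}\log K$. The same holds for $\mathcal S^{\mathcal T}_\ell$.*

*Proof.* By Theorems 1 and 10, any $\mathcal T'$ with the observed document distribution is a valid answer. For the converse, no answer is within $\varepsilon$ of both multisets of Theorem 9. □

The topics can also be located without searching over multisets. Consider the Christoffel function
$$\Lambda(p)=\min\{E_{\mathcal T}f^2:\ \deg f\le\ell_1/2,\ f(p)=1\},$$
which is computed from the document distribution by linear algebra. We have $\Lambda(p)\ge1/K$ at every hidden topic. By Theorem 7, $\Lambda(p)\le1/(4K^2)$ at every point of the simplex that is $\varepsilon$-far from $\mathcal T$.

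Uniform weights play no essential role in Theorem 10. Taking $\eta=w/2$ in its proof shows that a topic of weight at least $w$ in any $K$-topic mixture is determined to within $\varepsilon$ by documents of length $O(\varepsilon^{-1}\log(K/w))$.

## 7 The Number of Documents

So far the document distribution was known exactly. We now consider estimators that see independent documents and must $\varepsilon$-reconstruct every $\mathcal T$ with probability at least $2/3$.

**Theorem 12.** *Under LDA, for every $\varepsilon\in(0,1]$,*
$$m\cdot\big(K(1+\alpha)/\varepsilon\big)^{C\varepsilon^{-1}\log K}$$
*documents of length $\ell_1=O(\varepsilon^{-1}\log K)$ suffice.*

*Proof.* Let $\gamma=(K(1+\alpha)/\varepsilon)^{-C\ell_1}$. By Theorem 10 and Observation 2, $d_H(\mathcal T,\mathcal T')\ge\varepsilon$ implies
$$\|\mathcal D_{\ell_1}^{\mathcal T,\alpha}-\mathcal D_{\ell_1}^{\mathcal T',\alpha}\|_1\ge\gamma .$$

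Moving each topic by at most $r$ moves $\mathcal D_{\ell_1}^{\mathcal T,\alpha}$ by at most $\ell_1\cdot r$. So there is a list of $H\le(C\ell_1/\gamma)^{Km}$ multisets, one of which has a document distribution within $\gamma/10$ of the true one.

The minimum distance estimate [8, Chapter 6] selects from a list of $H$ distributions one whose error is at most three times the best error plus $\gamma/2$. It succeeds with probability at least $2/3$ from $O(\gamma^{-2}\log H)$ samples. The selected document distribution is then at distance less than $\gamma$ from the true one, so its topics $\varepsilon$-reconstruct $\mathcal T$. □

The next theorem shows that this exponent cannot be improved, even with very long documents.

**Theorem 13.** *Let $K$ be large, $m\ge2$, $\alpha\ge K^{-1/2}$ and $K^{-1/5}\le\varepsilon\le1/12$. Under LDA, every estimator needs at least $(K\alpha)^{c\,\varepsilon^{-1}\log K}$ documents, whatever their length.*

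*Proof.* Take $\mathcal T,\mathcal T'$ and $\ell_0$ from Theorem 9. Under our assumptions, $a\ge\sqrt K$ and $c\,\varepsilon^{-1}\log K\le\ell_0\le\sqrt a$.

Let $\Gamma_1,\dots,\Gamma_K$ be independent $\mathrm{Gamma}(\alpha,1)$ variables. Set $X=\sum_k\Gamma_kp_k\in\mathbf R^2$, and define $X'$ from $\mathcal T'$ in the same way. The vector $X/(X_1+X_2)$ has the law of the word distribution of an LDA document. Hence a document of any length is a randomized function of $X$, and it is enough to show that $X$ and $X'$ are close in total variation.

The characteristic function of $X$ is
$$\Psi(z)=\prod_k(1-i\langle z,p_k\rangle)^{-\alpha}.$$
Let $\Psi'$ be that of $X'$. The copies of $(1,0)$ and $(0,1)$ give $|\Psi(z)|,|\Psi'(z)|\le(1+|z|^2)^{-a/10}$.

Put $r=a^{-1/8}\le1/2$. For $|z|\le r$, the power series of $\log\Psi$ and $\log\Psi'$ agree up to order $\ell_0$, so these logarithms differ by at most $2a\,r^{\ell_0}$. Their real parts are nonpositive, and therefore $|\Psi(z)-\Psi'(z)|\le2a\,r^{\ell_0}$. Outside this disk,
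$$\int_{|z|>r}|\Psi-\Psi'|^2\le\frac{4\pi\,(1+r^2)^{1-a/5}}{a/5-1}\le e^{-c\,a^{3/4}}\le r^{2\ell_0},$$
where the last step uses $\ell_0\le\sqrt a$. By Plancherel's theorem, $X$ and $X'$ have densities whose $L^2$-distance is at most $\kappa:=Ca\,r^{\ell_0}$.

Both vectors are nonnegative, and the sum of their coordinates has mean $a$. Apply Cauchy–Schwarz on $[0,R]^2$ and Markov's inequality outside it. The $L^1$-distance of the densities is then at most $R\kappa+2a/R$. With $R=\sqrt{a/\kappa}$, this is
$$3\sqrt{a\kappa}\le Ca^{1-\ell_0/16}\le a^{-\ell_0/20}.$$
A successful estimator distinguishes $\mathcal T$ from $\mathcal T'$ with advantage $1/3$. So it needs at least $\frac13a^{\ell_0/20}$ documents. □

**Corollary 14** (Separation of LDA from Single-Topic). *Let $K$ be large, $2\le m\le K^{O(1)}$, $K^{-1/2}\le\alpha\le K$ and $K^{-1/5}\le\varepsilon\le1/12$. For every document length at least $C\varepsilon^{-1}\log K$, the number of LDA documents needed for $\varepsilon$-reconstruction is*
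$$K^{\Theta(\varepsilon^{-1}\log K)} .$$
*Under USTA, $O(K\log K)$ documents of length $O((m+\log K)/\varepsilon^2)$ suffice.*

*Proof.* The first claim combines Theorems 12 and 13. For the second, with probability at least $2/3$ every topic generates some document, and every document has an empirical word distribution within $\varepsilon/3$ of its topic. Select a maximal set of these empirical distributions with pairwise distances greater than $2\varepsilon/3$. It has at most $K$ elements and is within Hausdorff distance $\varepsilon$ of $\mathcal T$. □

## 8 Matching the Topics One to One

The Hausdorff distance does not count how many topics lie in a tight cluster. In this section we show that these counts are also determined, at the price of further logarithmic factors.

We use a standard consequence of Jackson's theorem and majority amplification (see, e.g., [9]). For any $\tau$ and any $\gamma,\eta\in(0,1)$, there is a *step polynomial* of degree $O(\gamma^{-1}\log(2/\eta))$ that maps $[-1,1]$ into $[0,1]$. On that interval it is at most $\eta$ for $x\le\tau$, and at least $1-\eta$ for $x\ge\tau+\gamma$.

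The main step is an approximation of OR on a finite set of real inputs. It must remain bounded on all inputs of the set, including those that are far from Boolean.

**Lemma 15.** *Let $n\ge2$, and let $X\subset[0,1]^n$ have at most $n$ points. There is a polynomial $F$ of degree $O(\log^7n)$ such that, for all $x\in X$,*

- *$0\le F(x)\le1$;*
- *$F(x)\le\frac1{3n}$ if $\max_ix_i\le1/3$;*
- *$F(x)\ge1-\frac1{3n}$ if $\max_ix_i\ge2/3$.*

*Proof.* Let $u=\lceil\log_2(20000\,n)\rceil$ and $\theta=200\,n\,3^{-u}$. Put $y(x)=\theta^{-1}\sum_ix_i^u$. Then $y\le1/200$ if $\max_ix_i\le1/3$, and $y\ge100$ if $\max_ix_i\ge2/3$. In all cases $0\le y\le3^u$.

*Step 1: a cutoff.* We claim that there is $B=O(\log^3n)$ such that, for every $\eta\in(0,1)$, some polynomial $\chi$ of degree $O(\log^3n\cdot\log(2/\eta))$ satisfies on $X$
$$|\chi|\le e^B,\qquad|\chi-1|\le\eta e^B\ \text{ if }y\le\tfrac1{100},\qquad|\chi|\le\eta e^B\ \text{ if }y\ge100. \tag{5}$$
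It is essential that $B$ does not depend on $\eta$.

Draw independent standard exponential variables $E_1,\dots,E_n$, and give coordinate $i$ the score $z_i=x_i^u/(\theta E_i)$. Let $\beta=1.01$, and choose $J=O(\log n)$ with $\beta^J\ge100\cdot3^u$. For $0\le j\le J$, let $\sigma_{ij}(x_i)$ be a step polynomial that is at most $\eta$ when $z_i\le\beta^j$, and at least $1-\eta$ when $z_i\ge\beta^{j+1}$.

If all $E_i\ge1/(200n)$, each transition begins at some $x_i\ge1/3$ and has width at least $c/u$. Degree $O(u\log(2/\eta))$ is then enough. Otherwise, which has probability at most $1/200$, we set all $\sigma_{ij}=0$ and count the draw as a failure. Define
$$R(x)=\prod_{j=0}^J\Big(1-\sum_i\sigma_{ij}(x_i)\Big),\qquad\text{so that }|R(x)|\le n^{J+1}.$$

Fix $x\in X$. The variables $1/z_i$ are independent exponentials whose rates add up to $y$. So the top score has the law of $y/E_1$.

- If $y\le1/100$, then with probability at least $0.99$ all scores are at most $1$. In that case every factor of $R$ is within $n\eta$ of $1$.
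- If $y\ge100$, the top score lies outside $[\beta,\beta^J]$ with probability at most $0.02$. By memorylessness, the second score exceeds $\beta^{-2}$ times the top one with probability at most $\beta^2-1<0.03$. When neither happens, there is $j$ such that the top score is at least $\beta^{j+1}$ and all the others are at most $\beta^j$. The $j$-th factor of $R$ is then within $n\eta$ of $0$.

Thus, in either case, with probability at least $0.9$ the value $R(x)$ is within $(J+1)n^{J+1}\eta$ of its target, which is $1$ or $0$ respectively. By Hoeffding's inequality and a union bound, we can fix an odd number $r=O(\log n)$ of draws $R_1,\dots,R_r$ such that, at each of these points $x\in X$, a majority of them are this close to the target. Let
$$\chi=\sum_{I\subseteq[r],\ |I|>r/2}\ \prod_{i\in I}R_i\prod_{i\notin I}(1-R_i).$$
If a majority of the $R_i$ are near $0$, every term contains one of them as a factor. The polynomial $1-\chi$ is the same sum over $|I|<r/2$. If a majority of the $R_i$ are near $1$, each of its terms contains a small factor $1-R_i$. This proves (5) with $B=O(rJ\log n)=O(\log^3n)$. We may assume that $e^B\ge12n$.

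*Step 2: suppressing the transition.* Take a univariate polynomial $P$ of degree $O(B)$ that maps $[0,100]$ into $[0,1]$, is at least $1-e^{-2B}$ on $[0,1/200]$, and is at most $e^{-2B}$ on $[1/100,100]$. By Chebyshev's growth bound, $|P|\le e^{CB\log n}$ on $[0,3^u]$.

Apply Step 1 with $\eta=e^{-2B-CB\log n}$, so that $\deg\chi=O(\log^7n)$. On $X$, the product $P(y)\chi$ is within $e^{-B}$ of $P(y)$ when $y\le1/100$. It has modulus at most $e^{-B}$ when $1/100\le y\le100$, because $P$ is small there. The same holds when $y\ge100$, because $\chi$ is small there. Hence
$$F=\frac{1-P(y)\chi+2e^{-B}}{1+4e^{-B}}$$
has the required properties. □

**Theorem 16** (One-to-One Approximate Identifiability). *Let $\varepsilon\in(0,1]$ and*
$$\ell\ge C\min\big(\varepsilon^{-1}\log^{14}K,\ \varepsilon^{-2}\log K\big).$$
*If $\mathcal D_\ell^{\mathcal T,\alpha}=\mathcal D_\ell^{\mathcal T',\alpha}$, or if $\mathcal S_\ell^{\mathcal T}=\mathcal S_\ell^{\mathcal T'}$, then there is a permutation $\pi$ of $[K]$ with $\|p_k-p'_{\pi(k)}\|_1\le\varepsilon$ for all $k$.*

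*Proof.* We verify Hall's condition. Let $A$ be a nonempty sub-multiset of $\mathcal T$, and let $B$ consist of the members of $\mathcal T'$ at distance greater than $\varepsilon$ from all of $A$. We must show that $|A|\le K-|B|$, and we may assume that $B$ is nonempty.

It is enough to find a polynomial $f$ of degree at most $\ell$ that takes values in $[0,1]$ on $\mathcal T\cup\mathcal T'$, is at least $1-\frac1{6K}$ on $A$, and is at most $\frac1{6K}$ on $B$. Indeed, by Theorem 1,
$$|A|-\tfrac16\le K\,E_{\mathcal T}f=K\,E_{\mathcal T'}f\le K-|B|+\tfrac16,$$
and Hall's condition follows by integrality.

For $p\in A$ and $q\in B$, let $\phi_{pq}=\operatorname{sign}(q-p)$. The function $\langle\phi_{pq},\cdot\rangle$ maps topics into $[-1,1]$, and $\langle\phi_{pq},q-p\rangle>\varepsilon$.

For the first bound, compose this function with a step polynomial. We obtain $u_{pq}$ of degree $O(1/\varepsilon)$, with values in $[0,1]$ on topics, such that $u_{pq}(p)\le1/3$ and $u_{pq}(q)\ge2/3$. For each $p\in A$, apply Lemma 15 with $n=2K$ to the image of $\mathcal T\cup\mathcal T'$ under $(u_{pq})_{q\in B}$, padded with zero coordinates. This gives a polynomial $F_p$ with values in $[0,1]$ on $\mathcal T\cup\mathcal T'$, which is at most $1/3$ at $p$ and at least $2/3$ on $B$. A second application of the lemma, to $(1-F_p)_{p\in A}$, gives $f$. Its degree is $O(\varepsilon^{-1}\log^{14}K)$.

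The second bound is the usual testing argument. Let $\hat x$ be the empirical distribution of $\ell$ words drawn from $x$. Let $f(x)$ be the probability that some $p\in A$ satisfies $\langle\phi_{pq},\hat x-p\rangle<\varepsilon/2$ for all $q\in B$. This is a polynomial of degree at most $\ell$ with values in $[0,1]$ on topics. By Hoeffding's inequality, it is within $Ke^{-\ell\varepsilon^2/8}$ of $1$ on $A$, and within the same distance of $0$ on $B$. □
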